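# Robust Multi-Task Learning without Restricted Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning is most useful when each task has far fewer samples than features. In robust multi-task linear regression, the parameter matrix is the sum of a low-rank matrix and a structured correction. The estimation error has been bounded for every decomposable regularizer, but under a restricted strong convexity assumption. We show that, with scarce samples, this assumption either fails or has curvature inversely proportional to the rank. We then prove a bound for general decomposable regularizers and sub-Gaussian designs that does not need it. No incoherence, task diversity or condition number is involved. For entrywise sparse corrections we determine the minimax rate up to constants, at every noise level, and attain it in polynomial time. This rate contains a term that is absent from the earlier bound.

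## 1. Introduction

A doctor who has followed many patients needs only a few visits to understand a new one, because most of what matters is common to all of them. Multi-task learning tries to obtain the same economy from data. In the linear setting, the common part is a low-dimensional subspace and the individual part is a correction with few degrees of freedom.

[Rossi (2023)] studied this model using the matrix decomposition theorem of [Agarwal et al. (2012a)]. That theorem allows any decomposable regularizer and asks only that the low-rank part not be too spiky. However, it assumes restricted strong convexity, and Rossi left open whether this holds when tasks have fewer samples than features. We answer this question and prove a theorem of the same form without the assumption.

### 1.1 Notations

The $t$-th column of a matrix $A$ is $A_t$, and its singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. The norms $\|A\|_F$, $\|A\|_*$ and $\|A\|_{\rm op}$ are the Frobenius, nuclear and operator norms, while $\|A\|_1$ and $\|A\|_\infty$ are entrywise. We write $\|A\|_{2,\infty}$ for the largest Euclidean norm of a column.

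The dual of a norm $\mathcal R$ is $\mathcal R^*$. The Gaussian width of a set is $w(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}\langle g,v\rangle$, with $g$ standard Gaussian. Constants $c,C>0$ depend only on the number $K$ in (1.3), and may change from line to line.

For $M\succeq0$ and $h\ge0$, we use the elementary equivalences
$$\begin{pmatrix}M&v\\ v^\top&h\end{pmatrix}\succeq0\iff vv^\top\preceq hM\iff v=M^{1/2}z\ \text{ for some } z \text{ with }\|z\|_2^2\le h.\tag{1.1}$$

### 1.2 Model

There are $T$ tasks, each with a design $X^{(t)}\in\mathbb R^{n\times d}$. Let $\mathcal X(A)=[X^{(1)}A_1,\dots,X^{(T)}A_T]$. We observe the designs and
$$Y=\mathcal X(\Theta^*+\Gamma^*)+W+\Xi .\tag{1.2}$$
The matrices $\Theta^*,\Gamma^*\in\mathbb R^{d\times T}$ are deterministic. The noise $W$ has independent $\mathcal N(0,\nu^2)$ entries and is independent of the designs. The perturbation $\Xi$ is arbitrary and may depend on everything else. The usual model has $\Xi=0$.

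The rows $x_{ti}$ of the designs are independent, and for every unit vector $v$,
$$\mathbb E\langle x_{ti},v\rangle^2\ge1,\qquad \mathbb E\exp\big(\langle x_{ti},v\rangle^2/K^2\big)\le2.\tag{1.3}$$
Their distributions and covariances are unknown and may differ between tasks. The error of an estimate is
$$e^2(\hat\Theta,\hat\Gamma)=\|\hat\Theta-\Theta^*\|_F^2+\|\hat\Gamma-\Gamma^*\|_F^2 .$$
Distances between pairs of matrices refer to this Euclidean norm.

### 1.3 Related work

Our starting point is Theorem 2.5 of [Rossi (2023)], which follows [Agarwal et al. (2012a)] and [Negahban et al. (2012)]. Suppose that $\Theta^*$ has rank $r$, that $\|\Theta^*\|_\infty\le\alpha/\sqrt{dT}$, and that $\Gamma^*$ has $s$ non-zero entries. Under restricted strong convexity with curvature $\gamma$, its Corollary 2.7.1 gives
$$e^2\lesssim\frac{\nu^2}{\gamma^2}\cdot\frac{\sigma_{\max}^2\,r(d+T)+k_{\max}^2\,s\log(dT)}{n}+\frac{\alpha^2s}{dT}.\tag{1.4}$$
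Here $\sigma_{\max}$ and $k_{\max}$ bound the operator norms and column norms of the matrices $X^{(t)}/\sqrt n$. For Gaussian designs with $n<d$, the factor $\sigma_{\max}^2$ is at least of order $d/n$.

More is known when $\Gamma^*=0$. [Tripuraneni et al. (2021)] and [Niu et al. (2024)] estimate the shared subspace under task diversity. For columns of norm at most $R$, [Boursier et al. (2022)] bound the squared error of the trace norm estimator by $\nu^2r(d^2/n+T)/n+R^2rd(d+T)/n^2$, up to logarithms. [Lee et al. (2021)] use a "mixed norm" adapted to column-wise measurements, and obtain a squared error that decays as $n^{-1/2}$.

The closest work with a sparse component and $n<d$ is [Pal et al. (2022)]. Their alternating method uses $n=\tilde\Omega(k+r^3)$ and $nT=\tilde\Omega(kdr^4)$ samples, where $k$ is the sparsity per task. They assume isotropic Gaussian designs, incoherent and well-conditioned factors, sparse rows, and a warm start. These assumptions permit exact recovery without noise, which is impossible in the larger class behind (1.4).

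[Babu and Vaswani (2023)] study the same measurements numerically. [Tanner and Vary (2023)] treat measurements of the whole matrix. [Duan and Wang (2023)] allow outlier tasks when $n\gtrsim d$.

### 1.4 Contribution

Proposition 2.2 shows that restricted strong convexity cannot give a rank-independent curvature when $n+r<d$. Theorem 2.4 removes the assumption for general decomposable regularizers, using a different estimator.

For the $L_1$ norm, let $k$ bound the sparsity of each task and suppose $C(r+k\log(ed/k)+\log T)\le n\le d/2$. We prove that the minimax rate is
$$\psi=\frac{\nu^2s\log(edT/s)}{n}+\frac{\alpha^2s}{dT}+\min\Big\{\alpha^2,\ \frac{\nu^2r(d+T)}{n}+\frac{\alpha^2rd}{nT}\Big\}.\tag{1.5}$$
Thus the factors $\gamma^{-2}$ and $\sigma^2_{\max}$ in (1.4) can be removed. On the other hand, no estimator avoids the term $\alpha^2rd/(nT)$.

Several ingredients are borrowed:

- Recentring on sets of shrinking radius appears in [Agarwal et al. (2012b)] and [Neykov (2023, 2025)].
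- Our semidefinite constraint is a recentred version of the mixed norm of [Lee et al. (2021)] and of the variational trace norm of [Argyriou et al. (2008)].
- The quantity $\rho$ below is modelled on ridge leverage scores [El Alaoui and Mahoney (2015)].
- The shrinkage step is a square-root Lasso [Belloni et al. (2011)].
- The lower bound on the design follows the small-ball method of [Mendelson (2015)].

## 2. Bound on the estimation error

### 2.1 Definition of the problem

The estimator takes as input a norm $\mathcal R$ on $\mathbb R^{d\times T}$, a norm $\mathcal R_0$ on $\mathbb R^d$, an integer $r\ge0$, numbers $\Psi,\Psi_0\ge0$, and a radius $\delta_0>0$. The norm $\mathcal R$ describes the whole correction, and $\mathcal R_0$ describes the correction of a single task. Define
$$\overline{\mathcal R}_0(G)=\Big(\sum_t\mathcal R_0(G_t)^2\Big)^{1/2},\qquad \varphi(\Theta)=\min_A\big\{\Psi\mathcal R^*(A)+\|\Theta-A\|_F\big\},\qquad \eta=\min\Big\{1,\frac{c_0n}{d}\Big\}.$$
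The constant $c_0\in(0,1/4]$ depends only on $K$ and is fixed in Appendix A.1. The seminorm $\varphi$ measures spikiness.

A *stage* with centre $(\Theta^\circ,\Gamma^\circ)$ and radius $\delta$ first computes
$$\Gamma'\in\arg\min_\Gamma\ \mathcal R(\Gamma)+2\Psi\|\Gamma-\Gamma^\circ\|_F,\qquad \Gamma''_t\in\arg\min_v\ \mathcal R_0(v)+2\Psi_0\|v-\Gamma^\circ_t\|_2\quad(t\le T).\tag{2.1}$$
It then minimizes $\|Y-\mathcal X(\Theta+\Gamma)\|_F^2$ over $\Theta,\Gamma$ and auxiliary variables $D\succeq0$ and $h\in[0,2\eta]^T$, subject to:

- **(C1)** $\|\Theta-\Theta^\circ\|_F^2+\|\Gamma-\Gamma^\circ\|_F^2\le\delta^2$.
- **(C2)** $\mathcal R(\Gamma-\Gamma')\le3\Psi\delta$ and $\overline{\mathcal R}_0(\Gamma-\Gamma'')\le3\Psi_0\delta$.
- **(C3)** $\varphi(\Theta)\le\delta/800$.
- **(C4)** $\operatorname{tr}D\le2\delta^2$, $\sum_th_t\le2r$, and for every $t$,
$$\begin{pmatrix}2\Theta^\circ\Theta^{\circ\top}+D&\Theta_t\\ \Theta_t^\top&h_t\end{pmatrix}\succeq0 .$$

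This problem is convex. The stage returns a minimizing pair, or the centre if the problem is infeasible.

We start from $(\Theta^0,\Gamma^0)=(0,0)$. The pair $(\Theta^{j+1},\Gamma^{j+1})$ is the output of the stage with centre $(\Theta^j,\Gamma^j)$ and radius $\delta_j=2^{-j}\delta_0$. All stages use the same data. By (C1) the sequence converges, and its $j$-th term is within $2\delta_j$ of the limit. This limit is our estimator $(\hat\Theta,\hat\Gamma)$.

### 2.2 Decomposable regularizers

Following [Negahban et al. (2012)], we call $\mathcal R$ decomposable over a subspace $\mathbb M$ if $\mathcal R(U+V)=\mathcal R(U)+\mathcal R(V)$ for all $U\in\mathbb M$ and $V\in\mathbb M^\perp$. It has compatibility at most $\Psi$ if $\mathcal R(U)\le\Psi\|U\|_F$ on $\mathbb M$.

**Definition 2.1.** *Let $\bar\Gamma$ be the projection of $\Gamma^*$ on a subspace $\mathbb M$. We call $\mathbb M$ admissible if:*

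1. *$\mathcal R$ is decomposable over $\mathbb M$ with compatibility at most $\Psi$;*
2. *each column of $\bar\Gamma$ lies in a subspace over which $\mathcal R_0$ is decomposable with compatibility at most $\Psi_0$.*

The estimator does not know these subspaces. The second requirement always holds with $\mathcal R_0=\|\cdot\|_2$ and $\Psi_0=1$. A better choice lowers the number of samples needed.

The complexities of the whole correction and of one column are
$$\omega=w\big(\{G:\|G\|_F\le1,\ \mathcal R(G)\le\Psi\}\big),\qquad\omega_0=w(\mathcal G_0),\quad \mathcal G_0=\{v:\|v\|_2\le1,\ \mathcal R_0(v)\le\Psi_0\}.$$

The purpose of (2.1) is to turn closeness in Frobenius norm into closeness in the regularizers.

**Proposition 2.1.** *If $\mathbb M$ is admissible, then*
$$\mathcal R(\Gamma'-\bar\Gamma)\le4\Psi\|\Gamma^\circ-\bar\Gamma\|_F,\qquad\overline{\mathcal R}_0(\Gamma''-\bar\Gamma)\le4\Psi_0\|\Gamma^\circ-\bar\Gamma\|_F .$$

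*Proof.* Let $\Delta=\Gamma'-\bar\Gamma$ and $a=\|\Gamma^\circ-\bar\Gamma\|_F$. Decomposability and the triangle inequality give
$$\mathcal R(\Gamma')-\mathcal R(\bar\Gamma)\ge\mathcal R(\Delta_{\mathbb M^\perp})-\mathcal R(\Delta_{\mathbb M})\ge\mathcal R(\Delta)-2\Psi\|\Delta\|_F .$$
Also $\|\Gamma'-\Gamma^\circ\|_F\ge\|\Delta\|_F-a$. Hence the objective in (2.1) is at least $\mathcal R(\bar\Gamma)+\mathcal R(\Delta)-2\Psi a$ at $\Gamma'$. It equals $\mathcal R(\bar\Gamma)+2\Psi a$ at $\bar\Gamma$, so $\mathcal R(\Delta)\le4\Psi a$. For the second claim, apply this argument to each column, square and sum. □

### 2.3 Restricted Strong Convexity

Suppose for the moment that $\Theta^*$ has rank $r\ge1$, with thin SVD $U\Sigma V^\top$. The hypothesis used in the proof of Theorem 2.5 of [Rossi (2023)], for the normalized operator, is
$$\frac1{2n}\|\mathcal X(\Delta)\|_F^2\ge\frac\gamma2\|\Delta\|_F^2-\tau_n\Phi(\Delta)^2,\qquad 512\,r\tau_n<\gamma,\tag{2.2}$$
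where $\tau_n\ge0$ and $\Phi(\Delta)\le\|\Delta\|_*$. It is required on a cone containing every $\Delta$ with $\|\Delta_B\|_*\le3\|\Delta-\Delta_B\|_*$, where $\Delta_B=(I-UU^\top)\Delta(I-VV^\top)$.

**Proposition 2.2.** *Let $n+r<d$. For any designs, (2.2) implies*
$$\gamma\le\frac{\|\mathcal X(UV^\top)\|_F^2}{nr^2}.$$
*For isotropic designs the right side has expectation $1/r$. If the row space of $\Theta^*$ contains a coordinate vector, then (2.2) fails for every $\gamma>0$.*

*Proof.* Fix $t$ and a unit vector $v\in\ker X^{(t)}$ with $U^\top v=0$. Let $\Delta=ve_t^\top+UV^\top/r$. Then $\|\Delta_B\|_*\le1$ and $\|\Delta-\Delta_B\|_*\ge\|UU^\top\Delta\|_*=1$, so $\Delta$ is in the cone. Moreover $\|\Delta\|_F^2=1+1/r$ and $\Phi(\Delta)\le2$. Therefore
$$\frac{\|\mathcal X(UV^\top)\|_F^2}{2nr^2}\ge\frac\gamma2\Big(1+\frac1r\Big)-4\tau_n\ge\frac\gamma2 .$$
If $e_t$ is in the row space, then $\Delta=ve_t^\top$ has $\Delta_B=0$ and $\mathcal X(\Delta)=0$. This forces $\tau_n\ge\gamma/2$, a contradiction. □

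The cone is too large because it contains errors that leave the shared subspace on a single task. Constraint (C4) limits such errors.

From now on $\Theta^*$ is arbitrary. Let $\bar\Theta$ be its SVD truncated at rank $r$. Let $P$ be the projector on the column space of $\bar\Theta$, and let $P^\perp=I-P$. The cone will be replaced by $\mathcal L+\mathcal G$, where
$$\mathcal L=\big\{L:\ \|L\|_F\le1,\ \ P^\perp L=BZ\text{ with }\|B\|_F\le1,\ \|Z\|_{2,\infty}^2\le2\eta,\ \|Z\|_F^2\le2r\big\},$$
$$\mathcal G=\big\{G:\ \|G\|_F\le1,\ \mathcal R(G)\le\Psi,\ \overline{\mathcal R}_0(G)\le\Psi_0\big\}.$$
Here $B\in\mathbb R^{d\times d}$ and $Z\in\mathbb R^{d\times T}$. Both sets are stable under multiplication by scalars in $[-1,1]$.

The price of (C4) is
$$\rho=\min\big\{\operatorname{tr}D:\ D\succeq0,\ \ \bar\Theta_t\bar\Theta_t^\top\preceq\eta(\bar\Theta\bar\Theta^\top+D)\text{ for all }t\big\}.$$

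**Proposition 2.3.** *We always have $\rho\le\dfrac{rd}{c_0n}\|\Theta^*\|_{2,\infty}^2$. If $c_0n\ge d$, then $\rho=0$.*

*Proof.* If $\eta=1$, take $D=0$. Otherwise take $D=\eta^{-1}\|\Theta^*\|_{2,\infty}^2P$ and use $\bar\Theta_t=P\Theta^*_t$. □

### 2.4 Main result for general regularizers

The bound is expressed through $\rho$ and the following two terms:

- $\mathcal K_{\Theta^*}=\dfrac{\nu^2r(d+T)}{n}+\displaystyle\sum_{j>r}\sigma_j(\Theta^*)^2$,
- $\mathcal K_{\Gamma^*}=\dfrac{\nu^2\omega^2}{n}+\Psi^2\mathcal R^*(\Theta^*)^2+\|\Gamma^*-\bar\Gamma\|_F^2$.

**Theorem 2.4.** *Assume (1.2) and (1.3), let $\mathbb M$ be admissible, and suppose*
$$c_0n\ge r+\omega_0^2+\log(eT).\tag{2.3}$$
*Let $u\ge0$. With probability at least $1-3e^{-c_0n}-2e^{-u}$, for every $\Xi$ and every $\delta_0\ge2(\|\Theta^*\|_F^2+\|\Gamma^*\|_F^2)^{1/2}$,*
$$e^2(\hat\Theta,\hat\Gamma)\le C\Big(\mathcal K_{\Theta^*}+\mathcal K_{\Gamma^*}+\rho+\frac{\nu^2u+\|\Xi\|_F^2}{n}\Big).\tag{2.4}$$

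*Remark.* Apart from $\log(eT)$, condition (2.3) counts the effective dimension of one task when the shared subspace is known. The term $\Psi^2\mathcal R^*(\Theta^*)^2$ is the non-identifiability term of [Agarwal et al. (2012a)]. The approximation errors are measured in squared Frobenius norm rather than in the regularizers. The radius $\delta_0$ does not enter the bound, so any crude overestimate will do.

*Proof.* We use three lemmas, all proved in Appendix A.1. The first is deterministic.

**Lemma 2.5.** *Suppose that the centre of a stage is within $\delta/2$ of $(\bar\Theta,\bar\Gamma)$, that $\rho\le\delta^2$, and that $\varphi(\bar\Theta)\le\delta/1600$. Then $(\bar\Theta,\bar\Gamma)$ is feasible. For every feasible pair, $\Delta^\Theta=\Theta-\bar\Theta$ and $\Delta^\Gamma=\Gamma-\bar\Gamma$ satisfy*
$$\Delta^\Theta\in6\delta\mathcal L,\qquad\Delta^\Gamma\in6\delta\mathcal G,\qquad2|\langle\Delta^\Theta,\Delta^\Gamma\rangle|\le0.03\,\delta^2 .$$

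**Lemma 2.6.** *Let $\kappa=1/(\sqrt2K^2)$. Under (2.3), with probability at least $1-e^{-c_0n}$,*
$$n^{-1/2}\|\mathcal X(\Delta)\|_F\ge\kappa\big(\|\Delta\|_F-0.01\big)\qquad\text{for all }\Delta\in\mathcal L+\mathcal G .$$

**Lemma 2.7.** *(a) For a fixed matrix $M$, we have $\|\mathcal X(M)\|_F^2\le2K^2n\|M\|_F^2$ with probability at least $1-e^{-n}$.*

*(b) Under (2.3), with probability at least $1-e^{-c_0n}-2e^{-u}$, we have $\|W\|_{2,\infty}\le2\nu\sqrt n$ and*
$$\sup_{\Delta\in\mathcal L+\mathcal G}\langle W,\mathcal X(\Delta)\rangle\le C\nu\sqrt{n\big(r(d+T)+\omega^2+u\big)} .$$

Work on the intersection of these events, taking $M=\Theta^*-\bar\Theta+\Gamma^*-\bar\Gamma$ in Lemma 2.7(a). This event has the stated probability. It does not involve the iterates, $\delta_0$ or $\Xi$.

Let $\mathcal K$ be the sum in parentheses in (2.4), and put $\bar\Xi=\Xi+\mathcal X(M)$. Then
$$Y=\mathcal X(\bar\Theta+\bar\Gamma)+W+\bar\Xi,\qquad\|\bar\Xi\|_F^2\le Cn\mathcal K,$$
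$$\varphi(\bar\Theta)\le\Psi\mathcal R^*(\Theta^*)+\|\Theta^*-\bar\Theta\|_F\le2\sqrt{\mathcal K}.$$

*One stage halves the error bound.* Consider a stage whose centre is within $\delta/2$ of $(\bar\Theta,\bar\Gamma)$. Suppose that $\delta\ge C_1\sqrt{\mathcal K}$, where $C_1\ge3200$ is a large constant. Lemma 2.5 applies.

Let $\Delta=\Delta^\Theta+\Delta^\Gamma$ correspond to the output of the stage. Comparing its loss with that of $(\bar\Theta,\bar\Gamma)$ gives
$$\|\mathcal X(\Delta)\|_F^2\le2\langle W+\bar\Xi,\mathcal X(\Delta)\rangle\le2\langle W,\mathcal X(\Delta)\rangle+2\|\bar\Xi\|_F^2+\tfrac12\|\mathcal X(\Delta)\|_F^2 .$$
Since $\Delta\in6\delta(\mathcal L+\mathcal G)$, Lemma 2.7(b) yields
$$\frac1n\|\mathcal X(\Delta)\|_F^2\le C\delta\sqrt{\mathcal K}+C\mathcal K\le\frac{\kappa^2\delta^2}{200},\tag{2.5}$$
provided $C_1$ is large enough. We will use only the weaker bound $\kappa^2\delta^2/100$.

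Lemma 2.6, applied to $\Delta/(6\delta)$, now gives $\|\Delta\|_F\le0.06\,\delta+0.1\,\delta$. Hence
$$\|\Delta^\Theta\|_F^2+\|\Delta^\Gamma\|_F^2=\|\Delta\|_F^2-2\langle\Delta^\Theta,\Delta^\Gamma\rangle\le(0.16^2+0.03)\,\delta^2<\frac{\delta^2}{16}.$$
The output is therefore within $\delta/4$ of $(\bar\Theta,\bar\Gamma)$, which is half of the next radius.

*Conclusion.* The starting pair is within $\delta_0/2$ of $(\bar\Theta,\bar\Gamma)$. If $\mathcal K=0$, the argument applies at every stage and the limit is $(\bar\Theta,\bar\Gamma)$.

Otherwise, let $j$ be the first index with $\delta_j<C_1\sqrt{\mathcal K}$. By induction, $(\Theta^j,\Gamma^j)$ is within $\delta_j/2$ of $(\bar\Theta,\bar\Gamma)$. All later stages together move it by at most $2\delta_j$. Finally, $(\bar\Theta,\bar\Gamma)$ is within $\sqrt{\mathcal K}$ of $(\Theta^*,\Gamma^*)$. In both cases $e(\hat\Theta,\hat\Gamma)\le(2.5\,C_1+1)\sqrt{\mathcal K}$. □

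### 2.5 Application to Multi-Task Learning

In this section $\Xi=0$. Let $1\le r\le\min\{d,T\}$, $1\le k\le d$ and $1\le s\le dT$. Let $\mathcal P(r,s,k,\alpha)$ be the class of pairs such that:

- $\Theta^*$ has rank at most $r$, and $\|\Theta^*\|_\infty\le\alpha/\sqrt{dT}$;
- $\Gamma^*$ has at most $s$ non-zero entries, with at most $k$ in each column.

This is the class behind (1.4), with the sparsity of each task made explicit. Some such restriction is necessary. If $n<\min\{2k,d\}$, then every design has two arbitrarily distant $k$-sparse vectors with the same image.

**Corollary 2.8** ($L_1$ regularizer)**.** *Suppose $n\ge C(r+k\log(ed/k)+\log T)$. With the inputs specified in the proof, for every pair in $\mathcal P(r,s,k,\alpha)$,*
$$e^2(\hat\Theta,\hat\Gamma)\le C\psi$$
*with probability at least $1-4e^{-c_0n}-1/(dT)$, where $\psi$ is given by (1.5).*

*Proof.* Let $\mathcal R$ and $\mathcal R_0$ be the $\ell_1$ norms, with $\Psi=\sqrt s$ and $\Psi_0=\sqrt k$. The space of matrices supported on the support of $\Gamma^*$ is admissible, and $\bar\Gamma=\Gamma^*$.

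For $1\le m\le p$, the set $\{v\in\mathbb R^p:\|v\|_2\le1,\ \|v\|_1\le\sqrt m\}$ has squared width at most $Cm\log(ep/m)$ [Plan and Vershynin (2013)]. Thus $\omega^2\le Cs\log(edT/s)$ and $\omega_0^2\le Ck\log(ed/k)$, and (2.3) holds. Moreover,
$$\Psi^2\mathcal R^*(\Theta^*)^2\le\frac{\alpha^2s}{dT},\qquad\|\Theta^*\|_{2,\infty}^2\le\frac{\alpha^2}{T},\qquad\|\Theta^*\|_F\le\alpha .$$
Take $u=\log(2dT)$, which is at most $s\log(edT/s)$.

With rank input $r$, Proposition 2.3 gives
$$\mathcal K_{\Theta^*}+\rho\le C\Big(\frac{\nu^2r(d+T)}n+\frac{\alpha^2rd}{nT}\Big).$$
With rank input $0$, we have $\mathcal K_{\Theta^*}+\rho\le\alpha^2$. Use the input corresponding to the minimum in (1.5).

It remains to choose $\delta_0$, since $\Gamma^*$ is unbounded. If $\Gamma^*\ne0$, then $\Gamma^*/\|\Gamma^*\|_F\in\mathcal G$. Lemma 2.6 gives $\|\Gamma^*\|_F\le Cn^{-1/2}\|Y-\mathcal X(\Theta^*)-W\|_F$. Use Lemma 2.7(b) for $W$, and Lemma 2.7(a) once more for $\Theta^*$. This shows that $\delta_0=C(n^{-1/2}\|Y\|_F+\alpha+\nu\sqrt T)$ is valid. □

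For column-sparse corrections, an outlier column cannot be estimated when $n<d$, because its component in $\ker X^{(t)}$ is unconstrained. The low-rank part can still be estimated.

**Corollary 2.9** (outlier tasks)**.** *Let $\Theta^*$ have rank at most $r$, with $\|\Theta^*\|_{2,\infty}\le\alpha/\sqrt T$. Let $\Gamma^*$ have at most $s$ non-zero columns, which may depend on the designs and the noise. Suppose $c_0n\ge r+\log(eT)$. After the truncation described in the proof, with probability at least $1-5e^{-c_0n}-2e^{-d-T}$,*
$$\|\hat\Theta-\Theta^*\|_F^2\le C\Big(\frac{\nu^2r(d+T)}n+s\nu^2+\frac{\alpha^2s}{T}+\frac{\alpha^2rd}{nT}\Big).$$

*Proof.* Put $b=2\sqrt n\,(K\alpha/\sqrt T+\nu)$, and replace each column of $Y$ of norm above $b$ by zero. Apply Lemma 2.7(a) to each column of $\Theta^*$, and use $\mathbb P(\|W_t\|_2>2\nu\sqrt n)\le e^{-n/2}$. Outside an event of probability $Te^{-n}+Te^{-n/2}\le2e^{-c_0n}$, all columns of $\mathcal X(\Theta^*)+W$ have norm at most $b$.

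The truncated data then equal $\mathcal X(\Theta^*)+W+\Xi'$, where $\|\Xi'\|_F^2\le4sb^2$. Apply Theorem 2.4 to this model, with zero correction, $\mathbb M=\{0\}$, $\Psi=\Psi_0=0$, $\delta_0=2\alpha$ and $u=d+T$. □

The next result shows that Corollary 2.8 cannot be improved, even with unlimited computation.

**Theorem 2.10.** *Let the designs have independent $\mathcal N(0,1)$ entries. Suppose $\nu,\alpha>0$, $n\le d/2$, $k\le d/8$ and $k\le s\le kT$. There is a universal $c>0$ such that every estimator satisfies*
$$\sup_{(\Theta^*,\Gamma^*)\in\mathcal P(r,s,k,\alpha)}\mathbb P\big(e^2(\hat\Theta,\hat\Gamma)\ge c\psi\big)\ge\frac1{160}.$$

*Proof.* See Appendix A.2. □

*Remark.* Take $d=T=s$, $r=k=1$ and $n=\lceil\sqrt d\,\rceil$, and let $\nu\to0$. The right side of (1.4) tends to order $\alpha^2/d$, while the minimax error is of order $\alpha^2/\sqrt d$. So the hypothesis of (1.4) cannot simply be deleted, whatever estimator is used.

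In the usual normalization $\nu\asymp1$ and $\|\Theta^*\|_\infty=O(d^{-1/2})$, the noise terms dominate when $n\le d$. For $s=kT$, the mean error per task is then
$$\frac{e^2}{T}\lesssim\frac{rd}{nT}+\frac{r+k\log(ed/k)}{n}.$$
It is small once $nT\gg rd$ and $n\gg r+k\log(ed/k)+\log T$. The corresponding requirements in [Pal et al. (2022)] are of order $kdr^4$ and $k+r^3$, up to logarithms.

## 3. Optimization

### 3.1 Properties of the problem

Stopping after $J$ stages changes the estimate by at most $2^{1-J}\delta_0$, so a logarithmic number of stages suffices. The stages need not be solved exactly.

**Proposition 3.1.** *For the inputs in Corollaries 2.8 and 2.9, Theorem 2.4 remains valid for an implementation in which each stage uses polynomially many arithmetic operations. The polynomial is in $n$, $d$, $T$ and $\log(2+\Lambda)$, where $\Lambda=\max_t\|X^{(t)}\|_F+(\|Y\|_F+\delta_0)/\delta$.*

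*Proof.* Solve the problems in (2.1) to additive accuracies $\Psi\delta/2$ and $\Psi_0\delta/(2\sqrt T)$. Consider a stage to which the halving argument applies. By the proof of Proposition 2.1, $\bar\Gamma$ satisfies (C2) with $2.5$ in place of $3$, so Lemma 2.5 still holds. An excess loss of $\kappa^2n\delta^2/400$ adds $\kappa^2\delta^2/200$ to (2.5), which the proof allows.

Rescale so that $\delta=1$, and treat the matrix $A$ in the definition of $\varphi$ as a variable. If $r=0$, delete $\Theta,A,D,h$. If $\Psi=0$, delete $\Gamma,A$ and the vacuous constraint (C3).

Start from the feasible point constructed in Lemma 2.5. Add $I/(4dT)$ to $D$ and $1/(4dT)$ to each $h_t$. Since $\eta\ge1/d$, every constraint now holds with inverse-polynomial slack. The constraints have polynomial Lipschitz constants. Thus the feasible set contains a ball of inverse-polynomial radius, and it lies in a ball of polynomial radius.

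Separation requires only norm and eigenvalue computations. The ellipsoid method returns a feasible point of the required accuracy in a number of steps polynomial in the dimension, and logarithmic in the ratio of the radii and in the relative accuracy [Bubeck (2015), Theorem 2.4].

Use this budget at every stage, and return the centre if no feasible point is found. For the remaining stages, the proof of Theorem 2.4 uses only (C1). □

### 3.2 Unknown rank and sparsity

If $\nu$ and $\alpha$ are known, the method of [Lepski (1990)] selects $r$ and $s$. Fix upper bounds $k$ and $r_{\max}$ that satisfy the sample size condition of Corollary 2.8. Neither enters the final error bound.

Taking $u=d+T$ in the proof of that corollary gives $e^2\le f(r)+g(s)$, where
$$f(r)=Cr\Big(\frac{\nu^2(d+T)}n+\frac{\alpha^2d}{nT}\Big),\qquad g(s)=Cs\Big(\frac{\nu^2\log(edT/s)}n+\frac{\alpha^2}{dT}\Big).$$
These functions are increasing on $\{1,\dots,r_{\max}\}$ and $\{1,\dots,dT\}$. Let $z$ range over their values that are at least $\max\{f(1),g(1)\}$. For each $z$, compute the estimate $\hat E_z$ with the largest inputs satisfying $f\le z$ and $g\le z$. Select the smallest $\hat z$ such that $\hat E_{\hat z}$ is within $2\sqrt{2z}$ of $\hat E_z$ for all $z\ge\hat z$.

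Put $z^*=\max\{f(r),g(s)\}$. With probability at least $1-2dT(4e^{-c_0n}+2e^{-d-T})$, every $\hat E_z$ with $z\ge z^*$ is within $\sqrt{2z}$ of the truth. On this event $\hat z\le z^*$. The selected estimate therefore satisfies $e^2\le18z^*\le18(f(r)+g(s))$.

## 4. Discussion

We bounded the error of robust multi-task regression for general decomposable regularizers, in a regime where restricted strong convexity is unavailable. For entrywise sparse corrections, the bound is minimax optimal at every noise level and is attained in polynomial time. Having fewer samples than features costs the additional term $\alpha^2rd/(nT)$.

The results concern random sub-Gaussian designs and a multi-stage estimator. They do not show that a single penalized least squares problem attains the same rate. The matching lower bound is proved for the $L_1$ class only, and we do not claim that the term $s\nu^2$ in Corollary 2.9 is sharp. Finally, the semidefinite programs are expensive, and a first-order method with the same guarantee would be valuable.

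## A. Appendix

### A.1 Proofs of the lemmas

**Proof of Lemma 2.5.**

*Feasibility.* The pair $(\bar\Theta,\bar\Gamma)$ satisfies (C1) and (C3) by assumption, and (C2) by Proposition 2.1.

For (C4), let $D^*$ attain $\rho$. Put $M=\bar\Theta\bar\Theta^\top+D^*$ and $h_t=\bar\Theta_t^\top M^+\bar\Theta_t$, where $M^+$ is the pseudoinverse. By (1.1), $h_t$ is the least $h\ge0$ with $\bar\Theta_t\bar\Theta_t^\top\preceq hM$. Hence $h_t\le\eta$.

The matrix $(M^+)^{1/2}\bar\Theta$ has rank at most $r$ and operator norm at most $1$. Its squared Frobenius norm is $\sum_th_t$, so $\sum_th_t\le r$.

Let $F=\bar\Theta-\Theta^\circ$ and $D=2FF^\top+D^*$. Then $M\preceq2\Theta^\circ\Theta^{\circ\top}+D$ and $\operatorname{tr}D\le1.5\,\delta^2$. This proves (C4).

*Location of the errors.* Take any feasible $(\Theta,\Gamma,D,h)$. By (C1), both errors have Frobenius norm at most $1.5\,\delta$. Since $\Gamma$ and $\bar\Gamma$ both satisfy (C2), we get $\Delta^\Gamma\in6\delta\mathcal G$.

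Put $S=P^\perp(2\Theta^\circ\Theta^{\circ\top}+D)P^\perp$. Since $P^\perp\Theta^\circ=-P^\perp F$, we have $\operatorname{tr}S\le2.5\,\delta^2$. By (C4), each column of $H=P^\perp\Theta=P^\perp\Delta^\Theta$ satisfies $H_tH_t^\top\preceq h_tS$. By (1.1), $H=S^{1/2}Z$ with $\|Z_t\|_2^2\le h_t$. As $\|S^{1/2}\|_F\le2\delta$, this gives $\Delta^\Theta\in2\delta\mathcal L\subseteq6\delta\mathcal L$.

*Cross term.* For $G\in\mathcal G$ and any matrix $Q$, duality gives $|\langle Q,G\rangle|\le\varphi(Q)$. By (C3), $\varphi(\Delta^\Theta)\le\delta/400$. Hence $2|\langle\Delta^\Theta,\Delta^\Gamma\rangle|\le12\delta^2/400$. □

The remaining proofs use three standard facts from [Vershynin (2018)].

- **(F1)** Independent centred variables satisfy $\|\sum_i\xi_i\|_{\psi_2}^2\le C\sum_i\|\xi_i\|_{\psi_2}^2$ (Proposition 2.6.1).
- **(F2)** A standard Gaussian $a\times b$ matrix has expected operator norm at most $\sqrt a+\sqrt b$ (Theorem 7.3.1).
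- **(F3)** Suppose $\|\langle\xi,v\rangle\|_{\psi_2}\le\lambda\|v\|_2$ for all $v$, and let $\mathcal V$ be a symmetric subset of the unit ball. For $\zeta\ge0$, with probability at least $1-2e^{-\zeta}$,
$$\sup_{v\in\mathcal V}\langle\xi,v\rangle\le C\lambda\big(w(\mathcal V)+\sqrt\zeta\big).$$
This is generic chaining combined with Talagrand's majorizing measure theorem (Theorems 8.5.5 and 8.6.1).

The main estimate behind Lemma 2.6 is the following.

**Lemma A.1.** *Let $g$ be a random $d\times T$ matrix with $\|\langle g,M\rangle\|_{\psi_2}\le C\|M\|_F$ for all $M$. Define the seminorm $|\Delta|_g=(\sum_t\langle g_t,\Delta_t\rangle^2)^{1/2}$. For $\zeta\ge0$, put $b=r+\log(eT)+\zeta$. With probability at least $1-6e^{-\zeta}$,*
$$\sup_{\Delta\in\mathcal L+\mathcal G}|\Delta|_g^2\le C(\eta d+\omega_0^2+b).$$

*Proof.*

*Step 1: the correction and the shared subspace.* By (F3) and a union bound over tasks, with probability at least $1-4e^{-\zeta}$,
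$$\max_t\sup_{v\in\mathcal G_0}\langle g_t,v\rangle^2\le C(\omega_0^2+b),\qquad\max_t\|Pg_t\|_2^2\le Cb .$$
If $\Psi_0=0$, then $\mathcal G=\{0\}$. Otherwise, each $G\in\mathcal G$ has $G_t\in a_t\mathcal G_0$, where $a_t=\max\{\|G_t\|_2,\mathcal R_0(G_t)/\Psi_0\}$ and $\sum_ta_t^2\le2$. Therefore $|G|_g^2\le C(\omega_0^2+b)$. Similarly, $|PL|_g^2\le Cb$ for $L\in\mathcal L$.

It remains to bound $|P^\perp L|_g$. We may assume $r\ge1$, since otherwise $\mathcal L=\{0\}$.

*Step 2: a bound on rectangles.* We claim that, with probability at least $1-2e^{-\zeta}$,
$$\sum_{j\le m}\sum_{t\in S}\langle u_j,g_t\rangle^2\le C_2(md+|S|b)\tag{A.1}$$
for all $1\le m\le r$, all orthonormal $u_1,\dots,u_m$, and all non-empty sets of tasks $S$.

Fix $m$ and $S$. The square root of the left side is at most the supremum of $\langle g,M\rangle$ over matrices $M$ of rank at most $m$, supported on the columns $S$, with $\|M\|_F\le1$. By (F2), this set has width at most $\sqrt m(\sqrt d+\sqrt{|S|})$.

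Apply (F3) with deviation parameter $\zeta+m+|S|\log(eT)$. Since $m\le r$, this gives (A.1). The failure probabilities sum to at most
$$2e^{-\zeta}\sum_{m\ge1}e^{-m}\sum_{q\ge1}T^q(eT)^{-q}\le2e^{-\zeta}.$$

*Step 3: splitting into rows and columns.* This is a classical peeling argument, as in [Varopoulos (1974)]. Let $(u_j)_{j\in J}$ be orthonormal with $|J|\le r$, and put $\xi_{jt}=\langle u_j,g_t\rangle$.

Every non-empty submatrix of $\xi$ has a row of squared norm at most $2C_2d$ or a column of squared norm at most $2C_2b$. Otherwise, if it has $m$ rows and $q$ columns, its squared norm exceeds $2C_2\max\{md,qb\}$, contradicting (A.1).

Repeatedly delete such a row, assigning its remaining entries to $\xi'$, or such a column, assigning its remaining entries to $\xi''$. We obtain $\xi=\xi'+\xi''$, with disjoint supports and
$$\sum_t(\xi'_{jt})^2\le2C_2d\quad\text{for all }j\in J,\qquad\sum_{j\in J}(\xi''_{jt})^2\le2C_2b\quad\text{for all }t.\tag{A.2}$$

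*Step 4: the part outside the shared subspace.* Write $P^\perp L=BZ$ as in the definition of $\mathcal L$. Let $B=\sum_j\sigma_ju_jv_j^\top$ be an SVD, and put $z_{jt}=\langle v_j,Z_t\rangle$ and $\xi_{jt}=\langle u_j,g_t\rangle$. Then
$$\langle g_t,P^\perp L_t\rangle=\sum_j\sigma_j\xi_{jt}z_{jt},\qquad\sum_j\sigma_j^2\le1,\qquad\sum_{j,t}\sigma_j^2z_{jt}^2=\|P^\perp L\|_F^2\le1 .$$
As in [Candès et al. (2006)], divide the indices into consecutive blocks $J_0,J_1,\dots$ of size $r$, the last possibly shorter. Apply Step 3 within each block.

For the first block, Cauchy–Schwarz and (A.2) give
$$\sum_t\Big(\sum_{j\in J_0}\sigma_j\xi'_{jt}z_{jt}\Big)^2\le2\eta\sum_{j\in J_0}\sigma_j^2\sum_t(\xi'_{jt})^2\le4C_2\eta d,$$
$$\sum_t\Big(\sum_{j\in J_0}\sigma_j\xi''_{jt}z_{jt}\Big)^2\le2C_2b\sum_{j,t}\sigma_j^2z_{jt}^2\le2C_2b .$$

For $l\ge1$, put $\pi_l=\sum_{j\in J_{l-1}}\sigma_j^2$. Then $\sum_l\pi_l\le1$, and $\sigma_j^2\le\pi_l/r$ for $j\in J_l$. Hence
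$$\begin{aligned}\sum_t\Big(\sum_{j>r}\sigma_j\xi_{jt}z_{jt}\Big)^2&\le\sum_{l\ge1}\frac{\pi_l}r\sum_t\|Z_t\|_2^2\sum_{j\in J_l}\big((\xi'_{jt})^2+(\xi''_{jt})^2\big)\\&\le\frac{2\eta\cdot r\cdot2C_2d+2r\cdot2C_2b}{r}=4C_2(\eta d+b).\end{aligned}$$
Here we used $\|Z_t\|_2^2\le2\eta$ for the terms in $\xi'$, and $\|Z\|_F^2\le2r$ for those in $\xi''$. The triangle inequality completes the proof. □

**Proof of Lemma 2.6.** For a unit vector $v$, (1.3) gives $\mathbb E\langle x_{ti},v\rangle^4\le2K^4$. Hölder's inequality $\mathbb E\xi^2\le(\mathbb E|\xi|)^{2/3}(\mathbb E\xi^4)^{1/3}$ then gives $\mathbb E|\langle x_{ti},v\rangle|\ge\kappa$.

For $\Delta\in\mathcal L+\mathcal G$ and $a\in\mathbb R_+^T$ with $\|a\|_2\le1$, define
$$F(\Delta,a)=\frac1n\sum_{t,i}|\langle x_{ti},a_t\Delta_t\rangle|,\qquad\Omega=\sup_{\Delta,a}|F(\Delta,a)-\mathbb EF(\Delta,a)| .$$
Cauchy–Schwarz gives $F(\Delta,a)\le n^{-1/2}\|\mathcal X(\Delta)\|_F$. For $\Delta\neq0$, the choice $a_t=\|\Delta_t\|_2/\|\Delta\|_F$ gives $\mathbb EF(\Delta,a)\ge\kappa\|\Delta\|_F$. Therefore
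$$n^{-1/2}\|\mathcal X(\Delta)\|_F\ge\kappa\|\Delta\|_F-\Omega .$$

Let $\varepsilon_{ti}$ be independent random signs, and put $g_t=n^{-1/2}\sum_i\varepsilon_{ti}x_{ti}$. For $p\ge1$, symmetrization costs a factor $2$ in $L^p$. Removing the absolute values by the contraction principle costs another factor $2$ [Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12]. Thus
$$\|\Omega\|_{L^p}\le\frac4{\sqrt n}\Big\|\sup_{\Delta,a}\Big|\sum_ta_t\langle g_t,\Delta_t\rangle\Big|\Big\|_{L^p}\le\frac4{\sqrt n}\Big\|\sup_\Delta|\Delta|_g\Big\|_{L^p}.$$

By (F1), Lemma A.1 applies to $g$. Integrating its tail bound gives
$$\|\Omega\|_{L^p}\le C_3\sqrt{\frac{\eta d+\omega_0^2+r+\log(eT)+p}{n}},$$
where $C_3$ depends only on $K$, and not on $c_0$.

Take $p=c_0n\ge1$. By (2.3) and the definition of $\eta$, the right side is at most $C_3\sqrt{3c_0}$. Fix $c_0\le1/4$ so that $eC_3\sqrt{3c_0}\le\kappa/100$. Markov's inequality then gives $\mathbb P(\Omega>\kappa/100)\le e^{-c_0n}$. □

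**Proof of Lemma 2.7.**

(a) For $M\ne0$, put $p_t=\|M_t\|_2^2/\|M\|_F^2$. Independence, Jensen's inequality and (1.3) give
$$\mathbb E\exp\Big(\frac{\|\mathcal X(M)\|_F^2}{K^2\|M\|_F^2}\Big)\le\prod_{t,i}2^{p_t}=2^n .$$
Markov's inequality bounds the failure probability by $2^ne^{-2n}\le e^{-n}$.

(b) Gaussian concentration gives $\mathbb P(\|W\|_{2,\infty}>2\nu\sqrt n)\le Te^{-n/2}\le e^{-c_0n}$. Condition on the absolute values of the entries of $W$, assuming this bound holds. Their signs remain independent and symmetric. By (F1),
$$\|\langle W,\mathcal X(M)\rangle\|_{\psi_2}^2\le C\sum_t\|W_t\|_2^2\|M_t\|_2^2\le C\nu^2n\|M\|_F^2 .$$
Every $L\in\mathcal L$ has $\|L\|_*\le\|PL\|_*+\|B\|_F\|Z\|_F\le3\sqrt r$. By (F2), $w(\mathcal L+\mathcal G)\le3\sqrt r(\sqrt d+\sqrt T)+\omega$. Now apply (F3). □

### A.2 Proof of the lower bound

**Lemma A.2.** *We observe a random matrix $M$ with $p$ columns and $y=M\beta+\xi$. Here $\beta\in[-a,a]^p$, the law of $M$ does not depend on $\beta$, and $\xi\sim\mathcal N(0,\nu^2I)$ is independent of $M$. Suppose either*

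*(i) $\operatorname{rank}M\le p/2$ almost surely, or*

*(ii) $a^2\,\mathbb E\|M\|_F^2\le p\nu^2$.*

*Then, for every estimator, there is a $\beta$ with $\mathbb P(\|\hat\beta-\beta\|_2^2\ge pa^2/40)\ge1/160$.*

*Proof.* We may project $\hat\beta$ on the cube, so that the loss is at most $4pa^2$. Give the coordinates of $\beta$ independent priors with density $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$. This density has Fisher information $\pi^2/a^2$.

The inequality of [Van Trees (1968)] bounds the Bayes error matrix below by the inverse of the sum of the data and prior information matrices. Applied conditionally on $M$, it gives
$$\mathbb E\|\hat\beta-\beta\|_2^2\ge\mathbb E\operatorname{tr}\big(\nu^{-2}M^\top M+\pi^2a^{-2}I\big)^{-1}.$$
Under (i), the right side is at least $pa^2/(2\pi^2)$. Under (ii), it is at least $pa^2/(1+\pi^2)$ by Jensen's inequality. Both exceed $pa^2/20$. The claim follows because the loss is at most $4pa^2$. □

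**Proof of Theorem 2.10.** Put $E=\alpha/\sqrt{dT}$. We give five subfamilies of $\mathcal P(r,s,k,\alpha)$. Each yields a lower bound that holds with probability at least $1/160$, and the largest of the five bounds is at least $c\psi$.

In the first three families $\Gamma^*=0$, and each coordinate of a vector $\beta\in[-a,a]^p$ appears $q$ times in $\Theta^*$. Averaging the corresponding entries of $\hat\Theta$ gives an estimator $\hat\beta$ with $\|\hat\Theta-\Theta^*\|_F^2\ge q\|\hat\beta-\beta\|_2^2$. Lemma A.2 then yields the bound $qpa^2/40$.

*1. Directions shared by too few tasks.* Form $r$ groups of $q$ tasks. The tasks in a group share one parameter in $[-a,a]^d$, and all other columns are zero. Thus $p=rd$.

Choose $q=\min\{\lfloor T/r\rfloor,\lfloor d/(2n)\rfloor\}$ and $a=E$. Only $rqn\le p/2$ observations depend on $\beta$, so (i) holds. The bound is $c\min\{\alpha^2,\alpha^2rd/(nT)\}$.

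*2. Noise in the shared directions.* Use the same construction with $q=\lfloor T/r\rfloor$ and $a^2=\min\{E^2,\nu^2/(qn)\}$. Since $\mathbb E\|M\|_F^2=pqn$, condition (ii) holds. The bound is $c\min\{\alpha^2,\nu^2rd/n\}$.

*3. Noise in the task coefficients.* Form $r$ groups of $q=\lfloor d/r\rfloor$ identical rows, and set the other rows to zero. Now $p=rT$, and again $\mathbb E\|M\|_F^2=pqn$. With $a^2=\min\{E^2,\nu^2/(qn)\}$, the bound is $c\min\{\alpha^2,\nu^2rT/n\}$.

*4. Non-identifiability.* This construction is from [Agarwal et al. (2012a)]. Let $A$ equal $E$ on a $k\times\lfloor s/k\rfloor$ rectangle and vanish elsewhere. The pairs $(A,-A)$ and $(0,0)$ belong to the class and give the same law of the data. Their squared distance is at least $sE^2$. Under one of them, $e^2\ge\alpha^2s/(4dT)$ with probability at least $1/2$.

*5. The support of the correction.* We choose disjoint cells of entries. If $s\le T$, take $s$ cells, each made of $\lfloor T/s\rfloor$ full columns. If $s>T$, put $k'=\lfloor s/T\rfloor\le k$, and take $k'$ cells of size $\lfloor d/k'\rfloor$ in each column. In both cases there are between $s/2$ and $s$ cells, of common size $b\ge dT/(2s)\ge4$.

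Let $\Theta^*=0$. Independently in each cell, set one uniformly chosen entry of $\Gamma^*$ to $a$, where $a^2=\nu^2\log b/(4n)$. Changing the position in one cell changes the law of the data by a Kullback–Leibler divergence of $na^2/\nu^2=\frac14\log b$.

Apply Fano's inequality conditionally on the other cells. Any decoder misses the position in a given cell with probability at least $1-\frac14-\frac{\log2}{\log b}\ge\frac14$. Hence, with probability at least $1/8$, at least one eighth of the cells are missed.

Decode each cell by the candidate nearest to $\hat\Gamma$. Each miss then contributes at least $a^2/2$ to the squared error. The bound is $c\nu^2s\log(edT/s)/n$. □
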